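\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bbm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\newcommand{\mml}{\widehat{\boldsymbol{L}}_{\mathrm{MML}}}
\allowdisplaybreaks

\begin{document}
\title{The Price of Locality in Learning Task Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wan and Vlaski learn the Laplacian of a task graph by letting each agent
invert a sample covariance matrix over its one-hop neighborhood. This paper
determines how far that estimator can fall behind centralized maximum
likelihood, and whether a larger neighborhood can close the gap. The loss is
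the squared spectral norm, and risks are compared at each individual
Laplacian as the task dimension grows. On every graph of maximum degree
$\Delta$, the one-hop estimator is within a factor
$O(\Delta^2/\sqrt{\log\Delta})$ of the centralized optimum, whatever the
weights, the condition number and the network size. Conversely, for every
radius $r$ we construct a network of $O(\Delta^2r^3)$ agents on which every
$r$-hop estimator loses a factor $\Omega(\Delta^2/\sqrt{\log\Delta})$, even
with exact task parameters, full knowledge of the topology and unlimited
messages. The worst-case price of locality therefore has the same order at
every radius, and one hop attains it. In Frobenius norm, the price is
$O(\Delta^2)$ and $\Omega(\Delta+\Delta^2/r)$. Without the Laplacian
structure, the spectral price is unbounded already on cycles.
\end{abstract}

\begin{IEEEkeywords}
Decentralized learning, Gaussian Markov random fields, graph Laplacian
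estimation, lower bounds, statistical efficiency.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{G}{raph}-regularized multitask learning requires a weighted
graph that describes how the tasks are related. Wan and Vlaski~\cite{WV}
estimate the weights from the tasks themselves. Each of $K$ agents first
learns its own $M$-dimensional model by stochastic gradient descent. It then
collects the models of its neighbors and reads one row of the Laplacian $L$
from the inverse of their sample covariance. The resulting error
$\E\|\widehat{\bs L}-L\|^2$ is bounded in \cite[Thm.~1]{WV}, and it controls
the bias of the subsequent cooperative phase \cite[Lem.~3]{WV}.

Part of this error comes from gradient noise and disappears with the
stepsize. The rest is of order $1/M$. A fusion center also has an error of
that order, but its coefficient can be smaller. We call the ratio of the two
coefficients the \emph{price of locality}. It is the factor by which $M$ must
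grow for a local method to match the accuracy of the fusion center.

One might expect a few more hops to remove this price, and the experiments
in~\cite{Meng} find two hops nearly as good as centralized processing. We
show that the worst case behaves differently. Over graphs of maximum degree
$\Delta$, the price paid by the best $r$-hop estimator is
\begin{equation}
\mathrm{P}(\Delta,r)\asymp\frac{\Delta^2}{\sqrt{\log\Delta}}
\qquad\text{for all }\Delta\ge2,\ r\ge1,
\label{eq:main}
\end{equation}
with constants independent of $r$. The estimator of~\cite{WV} achieves the
upper bound.

\subsection{Relation to Existing Studies}
\noindent\textbf{Local estimation of graphical models:}
The estimator in~\cite{WV} is the averaged one-hop estimator of Wiesel and
Hero~\cite{WH}, applied to noisy iterates. The closest earlier work is that of
Meng, Wei, Wiesel and Hero~\cite{Meng}. They extend it to larger
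neighborhoods, compute its asymptotic Frobenius error, and prove that this
error is nonincreasing in the radius and at least the centralized error.
Monotonicity was first shown for discrete models by Massam and
Wang~\cite{MW}; see also~\cite{Mizrahi}. These results order the estimators.
We determine the size of the gap, and our lower bounds apply to all local
estimators.

\textbf{Efficiency and conditioning:}
The efficiency of score matching~\cite{KHR} and of block
pseudolikelihood~\cite{Li} has been bounded through Poincar\'e constants.
Such bounds deteriorate when the field mixes slowly, which here corresponds
to strongly coupled tasks. Our upper bound contains no such constant.

\textbf{Centralized Laplacian estimation:}
Pavez~\cite{Pavez} proves high-dimensional consistency of maximum likelihood,
and Halihal, Routtenberg and Poor~\cite{HRP} derive Cram\'er--Rao bounds.
Neither work restricts which nodes an estimator may observe.

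\textbf{Borrowed tools:}
Our notion of locality is that of distributed graph
algorithms~\cite{Linial}. We use the local asymptotic minimax
theorem~\cite{vdV} and the random matrix bound of~\cite{LvHY}. The main
construction adapts the classical use of finite-energy flows on transient
trees~\cite{LP}. The example on cycles uses the known existence of extreme
positive semidefinite matrices of corank two with that
pattern~\cite{AHMR}.

\subsection{Summary of Contributions}
\begin{itemize}
\item \textbf{A guarantee at every Laplacian:}
We bound the one-hop risk from above and the centralized risk from below by
the same function of the weighted degrees (Theorem~\ref{thm:upper}).
\item \textbf{A matching lower bound at every radius:}
We construct networks that attain both bounds simultaneously, with the
one-hop estimator replaced by an arbitrary $r$-hop estimator
(Theorem~\ref{thm:lower}).
\item \textbf{Dependence on the loss and the model:}
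We bound the price in Frobenius norm (Theorem~\ref{thm:frob}), and show that
\eqref{eq:main} fails for general sparse precision matrices
(Proposition~\ref{prop:cycle}).
\end{itemize}

\subsection{Notation}
\noindent Boldface marks random quantities. We write $\|\cdot\|$ for the
spectral or Euclidean norm, $\langle X,Y\rangle=\Tr(X^\top Y)$, and
$X^\dagger$ for the pseudoinverse. The $k$-th coordinate vector is $\chi_k$,
and $b_e=\chi_k-\chi_\ell$ for an edge $e=\{k,\ell\}$. The entry of $X$ at
that edge is $X_e$. Logarithms are natural. The letters $c,C$ denote positive
absolute constants, and $\asymp$ denotes equality up to such constants.

\section{Model and Performance Criterion}
\subsection{GMRF Prior and Non-Cooperative Iterates}
\noindent Let $\mc G=(\mc V,\mc E)$ be a known connected graph with $K$ nodes
and degrees at most $\Delta$, where $\Delta\ge2$. The set $\mc N_k$ consists
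of $k$ and its neighbors. Let $\mc S$ be the space of symmetric matrices
supported on the diagonal and the edges. Two matrices \emph{agree on $\mc G$}
if they coincide at these positions.

\begin{assumption}[Gaussian Markov random field]\label{as:prior}
The unknown Laplacian is
\begin{equation}
L=\sum_{e\in\mc E}a_eb_eb_e^\top+\diag(v_1,\ldots,v_K),
\qquad a_e>0,\quad v_k>0 .
\label{eq:L}
\end{equation}
Agent $k$ has task parameter $\bs w_k^o\in\mathbb R^M$. The vectors
$\bs x_j\in\mathbb R^K$ formed by the $j$-th coordinates of all tasks are
independent with law $\mc N(0,\Sigma)$, where $\Sigma=L^{-1}$.
\end{assumption}

\noindent This is the model of~\cite{WV} at the interior points of its
parameter set. For achievability we also adopt the Gaussian description of
the steady-state iterates used there.

\begin{assumption}[Small stepsize]\label{as:noise}
The $j$-th coordinates of the iterates form the vector
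$\bs x_j+\sqrt\mu\,\Phi_j^{1/2}\bs g_j$. The $\bs g_j$ are standard Gaussian,
independent of each other and of the tasks. The $\Phi_j$ are deterministic
and uniformly bounded, and $\mu\sqrt M\to0$.
\end{assumption}

\noindent For least-mean-squares with white Gaussian regressors of fixed
variance, mean-square stability already requires $\mu=O(1/M)$. Our lower
bounds on risk do not use Assumption~\ref{as:noise}.

\subsection{Local Estimators}
\noindent An estimator $\widehat{\bs L}\in\mc S$ is \emph{$r$-hop} if each
entry $\widehat{\bs L}_{k\ell}$ depends on the tasks only through those within
distance $r$ of $\{k,\ell\}$. It may use the whole topology and any
independent randomness. An agent's data and iterates are randomized functions
of its own task. The definition therefore covers arbitrary non-cooperative
training followed by $r$ rounds of unlimited messages.

Let $\widehat{\bs\Sigma}$ be the sample second-moment matrix of the iterates.
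The marginal maximum likelihood (MML) estimator of~\cite{WV} is the one-hop
rule
\begin{equation}
\widehat{\bs L}'_{k,\mc N_k}
=\Bigl[\bigl(\widehat{\bs\Sigma}_{\mc N_k,\mc N_k}\bigr)^{-1}\Bigr]_{k,\mc N_k},
\qquad
\mml=\tfrac12\bigl(\widehat{\bs L}'+\widehat{\bs L}'^\top\bigr),
\label{eq:mml}
\end{equation}
with zeros elsewhere. In~\cite{WV} it is then projected onto the set of valid
Laplacians. Under our assumptions the projection is inactive with probability
tending to one, so it does not affect the risk defined next.

\subsection{Asymptotic Risk and the Price of Locality}
\noindent We use the local asymptotic minimax risk
\begin{equation}
R(\widehat{\bs L};L)\triangleq\sup_{t>0}\ \limsup_{M\to\infty}\
\sup_{\substack{L'\in\mc S\\ \|L'-L\|\le t/\sqrt M}}
\E_{L'}\min\bigl\{M\|\widehat{\bs L}-L'\|^2,\ t\bigr\}.
\label{eq:risk}
\end{equation}
The shrinking neighborhood rules out estimators that merely guess $L$. Let
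$R_r(L)$ be the infimum of \eqref{eq:risk} over $r$-hop estimators, and
$R_\star(L)$ the infimum over all estimators. Define
\begin{equation}
\mathrm P(\Delta,r)\triangleq\sup_{\mc G,L}\frac{R_r(L)}{R_\star(L)},
\end{equation}
where $\mc G$ has degrees at most $\Delta$ and $L$ has the form \eqref{eq:L}.
A superscript $F$ denotes the same quantities in Frobenius norm.

The Fisher information of one sample in a symmetric direction $\Theta$ is
\begin{equation}
\mc I_L(\Theta)=\tfrac12\Tr(L^{-1}\Theta L^{-1}\Theta).
\end{equation}
The following standard description of the benchmark holds for every positive
definite $L\in\mc S$.

\begin{lemma}[Centralized risk]\label{lem:central}
Let $\bs Z_\star$ be the centered Gaussian element of $\mc S$ with
\begin{equation}
\Var\langle T,\bs Z_\star\rangle
=\max_{0\ne\Theta\in\mc S}\frac{\langle T,\Theta\rangle^2}{\mc I_L(\Theta)},
\qquad T\in\mc S .
\label{eq:primal}
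\end{equation}
Then $R_\star(L)=\E\|\bs Z_\star\|^2$ and
$R^F_\star(L)=\E\|\bs Z_\star\|_F^2$. Centralized maximum likelihood attains
both under Assumption~\ref{as:noise}. For every symmetric $Q$ that agrees
with $T$ on $\mc G$,
\begin{equation}
\Var\langle T,\bs Z_\star\rangle\le2\Tr(LQLQ).
\label{eq:dual}
\end{equation}
\end{lemma}
\begin{proof}See the Appendix.\end{proof}

\section{Estimation Efficiency Analysis}
\subsection{Guarantee for the One-Hop Estimator}
\noindent Let $D_1\ge\cdots\ge D_K$ be the diagonal entries of $L$ in
decreasing order, and put
\begin{equation}
\Lambda(L)\triangleq\max_{1\le i\le K}D_i^2\log(i+1).
\end{equation}

\begin{theorem}[Bounds at every Laplacian]\label{thm:upper}
Under Assumptions~\ref{as:prior} and~\ref{as:noise},
\begin{equation}
\frac{c}{\Delta}\,\Lambda(L)\le R_\star(L)\le R(\mml;L)
\le\frac{C\Delta}{\sqrt{\log\Delta}}\,\Lambda(L).
\label{eq:sandwich}
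\end{equation}
Moreover, $R^F(\mml;L)\le16(\Delta+1)^2R^F_\star(L)$.
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

For comparison, the coefficient of $1/M$ in \cite[Thm.~1]{WV} contains the
term $K\|L^{-1}\|^2\sum_k\|L_{\mc N_k,\mc N_k}\|^4$. This is at least
$K\sum_kL_{kk}^2\ge K\Lambda(L)$, and it diverges as the self-loops tend to
zero. The right side of \eqref{eq:sandwich} stays bounded in that limit.

\subsection{Lower Bound for Every Radius}
\begin{theorem}[Spectral price of locality]\label{thm:lower}
For every $\Delta\ge20$ and $r\ge1$ there are a connected graph with degrees
at most $\Delta$ and $K\le C\Delta^2r^3$ nodes, and a Laplacian \eqref{eq:L}
with $v_k=1$ and $1\le a_e\le1+K^8$, such that
\begin{equation}
R_r(L)\ge\frac{c\,\Delta^2}{\sqrt{\log\Delta}}\,R_\star(L).
\end{equation}
Consequently, \eqref{eq:main} holds.
\end{theorem}
\begin{proof}See Section~\ref{sec:networks} and the Appendix.\end{proof}

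Both outer inequalities in \eqref{eq:sandwich} are thus tight on the same
network. On it, a number of rounds of order $(K/\Delta^2)^{1/3}$ improves on
\eqref{eq:mml} by at most an absolute constant, whereas a fusion center gains
the whole factor \eqref{eq:main}.

\subsection{Other Losses and Models}
\noindent The error studied in~\cite{Meng}, and bounded in the proof of
\cite[Thm.~1]{WV}, is the Frobenius error.

\begin{theorem}[Frobenius price of locality]\label{thm:frob}
For all $\Delta\ge2$ and $r\ge1$,
\begin{equation}
c\Bigl(\Delta+\frac{\Delta^2}{r}\Bigr)\le\mathrm P^F(\Delta,r)
\le16(\Delta+1)^2 .
\end{equation}
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

The order is $\Delta^2$ at each fixed radius, and a price of order at least
$\Delta$ remains as $r\to\infty$. The next result shows that sparsity alone
does not keep the price bounded.

\begin{proposition}[General precision matrices]\label{prop:cycle}
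On the cycle with $K\ge5$ nodes there is a positive definite $L\in\mc S$, with
a positive entry on exactly one edge, such that
$R_r(L)\ge c\,(K/r)\,R_\star(L)$ for all $r\ge1$.
\end{proposition}
\begin{proof}See the Appendix.\end{proof}

\section{Construction of Hard Networks}\label{sec:networks}
\noindent The networks consist of tightly coupled clusters joined by weak
edges. The large relative offset of two clusters lets a fusion center measure
accurately the total weak weight from each node to the other cluster. If the
weak edges form a forest, these totals determine every weight. A local
observer cannot exclude an alternating change of weights that preserves the
totals and leaves its field of view. On a branching tree, such a change
carries an amount of information that is bounded independently of the radius.

\subsection{Bundle Networks}
\noindent Fix $m=\lfloor\Delta/10\rfloor\ge2$. A \emph{bundle} of weight
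$w\le1$ between two nodes consists of $m$ internally disjoint paths of three
edges, each edge having weight $w$. Its effective conductance is $mw/3$. A
\emph{cluster} is a rooted tree whose edges have been replaced by bundles.
The nodes of the original tree are its \emph{hubs}.

A \emph{bundle network} is a connected graph made of
\begin{itemize}
\item disjoint clusters, whose nodes form a set $\mc V_0$;
\item \emph{cross edges} between hubs of different clusters, such that the
cross edges between any two given clusters form a forest;
\item a set $\mc H$ of \emph{remote nodes}, with arbitrary incident edges.
\end{itemize}
Let $L^0$ be the Laplacian of the bundle edges with their weights $w_e$. Its
rows in $\mc H$ are zero. With $L_{\mc G}$ the unweighted Laplacian of the
whole graph, set
\begin{equation}
L=L^0+\varepsilon(I+L_{\mc G}),\qquad\varepsilon=K^{-8}.
\label{eq:hard}
\end{equation}
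Risk ratios are unchanged by scaling, and $L/\varepsilon$ has the weights
required in Theorem~\ref{thm:lower}.

\begin{lemma}[Centralized error on a bundle network]\label{lem:bundle}
Let $\bs Y=\sum_ew_e\bs g_eb_eb_e^\top$, where the sum runs over bundle edges
and the $\bs g_e$ are independent standard Gaussians. Then
\begin{equation}
R_\star(L)\le C\bigl(1+\E\|\bs Y\|^2\bigr),\qquad
R_\star^F(L)\le C\Bigl(1+\sum_ew_e^2\Bigr).
\end{equation}
\end{lemma}
\begin{proof}See the Appendix.\end{proof}

\subsection{Information Available to Local Estimators}
\noindent The marginal precision matrix on $\mc V_0$ is
\begin{equation}
\Gamma(L)=L_{\mc V_0,\mc V_0}
-L_{\mc V_0,\mc H}L_{\mc H,\mc H}^{-1}L_{\mc H,\mc V_0}.
\end{equation}
Let $\mc T$ be the image of $\mc S$ under the derivative of this map at $L$.
It contains every element of $\mc S$ supported on $\mc V_0\times\mc V_0$.

A \emph{relay} between $u,u'\in\mc V_0$ is a remote node whose only neighbors
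are $u$ and $u'$. Varying its diagonal entry changes $\Gamma$ in the
direction $(\chi_u+\chi_{u'})(\chi_u+\chi_{u'})^\top$. Hence a relay places
$\chi_u\chi_{u'}^\top+\chi_{u'}\chi_u^\top$ in $\mc T$.

\begin{lemma}[Local error]\label{lem:local}
Let $L$ satisfy Assumption~\ref{as:prior}, and let $0\preceq L^0\preceq L$
have zero rows in $\mc H$. Let $\mc U$ be a set of edges at distance greater
than $r$ from $\mc H$. Suppose that for every $e\in\mc U$ some
$\Theta\in\mc T$, padded with zeros, satisfies
\begin{equation}
|\Theta_e|=1,\qquad
\operatorname{range}\Theta\subseteq\operatorname{range}L^0,\qquad
\mc I_0(\Theta)\triangleq
\tfrac12\Tr\bigl[((L^0)^\dagger\Theta)^2\bigr]\le\iota .
\end{equation}
Then $R_r^F(L)\ge|\mc U|/\iota$. If the edges in $\mc U$ share a node, then
also $R_r(L)\ge|\mc U|/\iota$.
\end{lemma}
\begin{proof}See the Appendix.\end{proof}

\subsection{Crossed Clusters}
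\noindent Take two clusters built on the same rooted tree, with hubs $x_s$
and $y_s$. For a non-root $s$ with parent $p(s)$, let $w^x_s,w^y_s$ be the
weights of the bundles above $s$. Put
$\partial_s^x=\chi_{x_s}-\chi_{x_{p(s)}}$, and define $\partial_s^y$
likewise. A unit current across a bundle has constant potential on each of
the two parts that the bundle separates. Therefore
\begin{equation}
(\partial_s^x)^\top(L^0)^\dagger\partial_{s'}^x
=\frac{3}{mw_s^x}\,\one\{s=s'\},\qquad
(\partial_s^x)^\top(L^0)^\dagger\partial_{s'}^y=0 .
\label{eq:orth}
\end{equation}

To \emph{cross} the two clusters is to add the edges $\{x_s,y_{p(s)}\}$ and
$\{x_{p(s)},y_s\}$ for all non-root $s$. These form two disjoint copies of the
tree, one containing each root. For real numbers $t_s$, with $t_s=0$ at the
root, consider
\begin{equation}
\Theta=\sum_st_s\bigl(\partial_s^x(\partial_s^y)^\top
+\partial_s^y(\partial_s^x)^\top\bigr).
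\label{eq:theta}
\end{equation}
Its range lies in that of $L^0$. It equals $-t_s$ on the two cross edges
associated with $s$, and its only other entries are at the pairs
$\{x_s,y_s\}$. Direct expansion and \eqref{eq:orth} give
\begin{equation}
\Theta_{x_sy_s}=t_s+\sum_{s':\,p(s')=s}t_{s'},\qquad
\mc I_0(\Theta)=\frac9{m^2}\sum_s\frac{t_s^2}{w_s^xw_s^y}.
\label{eq:flow}
\end{equation}
If $t$ is a flow whose sign alternates with depth, the entries
$\Theta_{x_sy_s}$ vanish except at the root and the leaves.

\section{Conclusion}
\noindent Measured against centralized estimation of the same Laplacian, the
one-hop estimator of~\cite{WV} has the best worst-case spectral guarantee
available at any radius, up to an absolute constant. Larger neighborhoods can
still help on particular networks. The results are asymptotic in $M$ at a
fixed network, and the hard weights span a polynomial range. They concern the
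Laplacian error, and do not give a lower bound on the error of the cooperative
phase. We leave open whether $\Delta+\Delta^2/r$ is the true order in
Frobenius norm when $r$ grows.

\appendix
\noindent We use four known facts.

\emph{(F1) Local asymptotic minimax theorem \cite[Thm.~8.11]{vdV}.}
Consider i.i.d.\ samples from a model that is differentiable in quadratic mean
at $\theta$, with nonsingular information $J$. Let $\psi$ be differentiable
at $\theta$. For any possibly randomized estimators and any bowl-shaped loss
$\ell$,
\[
\sup_{H\text{ finite}}\liminf_{M\to\infty}\max_{h\in H}
\E_{\theta+h/\sqrt M}\,
\ell\Bigl(\sqrt M\bigl(\widehat{\bs\psi}-\psi(\theta+h/\sqrt M)\bigr)\Bigr)
\ge\E\,\ell(\bs z),
\]
where $\bs z\sim\mc N(0,\dot\psi J^{-1}\dot\psi^\top)$. We apply it to
truncated squared norms and let the truncation level grow.

\emph{(F2) Gaussian comparison.}
If one centered Gaussian vector has smaller covariance than another, then its
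expected squared norm is smaller, for every norm. This follows by adding an
independent Gaussian and applying Jensen's inequality.

\emph{(F3) Independent entries \cite[Thm.~1.1]{LvHY}.}
Let $\bs X$ be symmetric, with independent $\mc N(0,\sigma_{k\ell}^2)$ entries
on and above the diagonal. Let $\beta_1\ge\beta_2\ge\cdots$ be the sorted row
maxima of $(\sigma_{k\ell})$. Then
\[
\E\|\bs X\|^2\le
C\Bigl(\max_k\sum_\ell\sigma_{k\ell}^2+\max_i\beta_i^2\log i\Bigr).
\]
The cited theorem bounds the first moment. The first and second moments of a
Gaussian norm are equivalent.

\emph{(F4) Trace monotonicity.}
If $0\preceq X\preceq X'$ and $N$ is symmetric, then
$\Tr(XNXN)\le\Tr(X'NXN)\le\Tr(X'NX'N)$.

\section*{Proof of Lemma~\ref{lem:central}}
\noindent The lower bounds follow from (F1). Under
Assumption~\ref{as:noise}, the noise changes the sample covariance by
$O_{\mathbb P}(\mu+\sqrt{\mu/M})=o_{\mathbb P}(M^{-1/2})$. Along any sequence
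$L_M\to L$ we thus have
$\sqrt M(\widehat{\bs\Sigma}-L_M^{-1})\Rightarrow\bs\Xi$, where $\bs\Xi$ is
centered Gaussian and
\begin{equation}
\Var\langle B,\bs\Xi\rangle
=\Tr(\Sigma B\Sigma B)+\Tr(\Sigma B\Sigma B^\top)
\le2\Tr(\Sigma B\Sigma B^\top).
\label{eq:xi}
\end{equation}
Suppose that $g$ is smooth near $\Sigma$ and $g(L'^{-1})=L'$ for
$L'\in\mc S$ near $L$. The delta method and boundedness of the truncated loss
show, in either norm, that
\begin{equation}
R\bigl(g(\widehat{\bs\Sigma});L\bigr)=\E\|Dg(\Sigma)\bs\Xi\|^2 .
\label{eq:delta}
\end{equation}
The likelihood equations say that $\widehat{\bs L}^{-1}$ agrees with
$\widehat{\bs\Sigma}$ on $\mc G$. By the inverse function theorem they define
such a map. Its limit $\bs Z$ satisfies
$\langle\Theta,\Sigma\bs Z\Sigma\rangle=-\langle\Theta,\bs\Xi\rangle$ for all
$\Theta\in\mc S$. The right side has variance $4\mc I_L(\Theta)$, so the
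covariance of $\bs Z$ is the inverse information, as in \eqref{eq:primal}.

Finally, Cauchy--Schwarz gives
$\langle T,\Theta\rangle^2=\langle Q,\Theta\rangle^2
\le2\Tr(LQLQ)\,\mc I_L(\Theta)$, which is \eqref{eq:dual}. \qed

\section*{Proof of Theorem~\ref{thm:upper}}
\paragraph{Covariance of the one-hop error}
Let $\Gamma_k$ be $(\Sigma_{\mc N_k,\mc N_k})^{-1}$ padded with zeros. The
Schur complement formula and \eqref{eq:L} give
\[
\Gamma_k\chi_k=L\chi_k,\qquad\Gamma_k\Sigma\Gamma_k=\Gamma_k,\qquad
\Gamma_k\preceq L\preceq2\diag(L).
\]
By the first identity, \eqref{eq:delta} applies to \eqref{eq:mml}. Call its
Gaussian limit $\bs Z$. For $T\in\mc S$, let $U$ have $k$-th row
$\chi_k^\top T\Gamma_k$. Differentiating the inverse yields
\[
\langle T,\bs Z\rangle
=-\sum_k\chi_k^\top\Gamma_k\bs\Xi\,\Gamma_kT\chi_k
=-\langle LU,\bs\Xi\rangle .
\]
By \eqref{eq:xi},
\begin{equation}
\Var\langle T,\bs Z\rangle\le2\Tr(LU\Sigma U^\top)
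\le4\sum_kL_{kk}\,\chi_k^\top T\Gamma_kT\chi_k
\le8\sum_{k,\ell}L_{kk}L_{\ell\ell}T_{k\ell}^2 .
\label{eq:dom}
\end{equation}
Thus $\bs Z$ is dominated in covariance by the matrix $\bs X$ of (F3) with
$\sigma_{k\ell}^2=8L_{kk}L_{\ell\ell}\one\{\ell\in\mc N_k\}$.

\paragraph{Spectral upper bound}
Write $\Lambda=\Lambda(L)$. Since $D_i\le\sqrt{\Lambda/\log(i+1)}$,
\[
\max_k\sum_\ell\sigma_{k\ell}^2
\le8D_1\sum_{i\le\min\{K,\Delta+1\}}D_i
\le\frac{C\Lambda\Delta}{\sqrt{\log\Delta}} .
\]
At most $(j-1)(\Delta+1)$ neighborhoods contain one of the $j-1$ nodes with
the largest diagonal entries. Hence $\beta_i^2\le8D_j^2$ for
$j=\lceil i/(\Delta+1)\rceil$, and
\[
\beta_i^2\log i\le8D_j^2\bigl(\log j+\log(\Delta+1)\bigr)
\le C\Lambda\log\Delta .
\]
As $\log\Delta\le C\Delta/\sqrt{\log\Delta}$, facts (F2) and (F3) give the
last inequality of \eqref{eq:sandwich}.

\paragraph{Centralized lower bound}
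Let $(\mc V_1,\mc V_2)$ be a cut of maximum weight. Every node sends at least
half of its edge weight across the cut, since otherwise moving it would
increase the cut. For $k\in\mc V_1$ set
\[
\Theta_k=v_k\chi_k\chi_k^\top
+\sum_{e=\{k,\ell\}\in\mc E,\ \ell\in\mc V_2}a_eb_eb_e^\top,
\qquad P_k=\Sigma^{1/2}\Theta_k\Sigma^{1/2}.
\]
The entry $h_k\triangleq(\Theta_k)_{kk}$ is at least $L_{kk}/2$. All other
diagonal entries of $\Theta_k$ in $\mc V_1$ vanish. Each cut edge is used
once, so $\sum_kP_k\preceq I$. Also $P_k\succeq0$ has rank at most
$\Delta+1$, and so $\Tr P_k\le\Delta+1$. Because $\Tr(P_kP_\ell)\ge0$,
\[
2\,\mc I_L\Bigl(\sum_kt_k\Theta_k\Bigr)
=\sum_{k,\ell}t_kt_\ell\Tr(P_kP_\ell)
\le\sum_kt_k^2\Tr\Bigl(P_k\sum_\ell P_\ell\Bigr)
\le(\Delta+1)\sum_kt_k^2 .
\]
For arbitrary real $\alpha_k$, take $t_k=\alpha_kh_k$ in \eqref{eq:primal}.
This gives
\begin{equation}
\Var\Bigl(\sum_{k\in\mc V_1}\alpha_k(\bs Z_\star)_{kk}\Bigr)
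\ge\frac1{2(\Delta+1)}\sum_{k\in\mc V_1}\alpha_k^2L_{kk}^2 .
\label{eq:diag}
\end{equation}
The same holds on $\mc V_2$.

For each $i$, one side of the cut contains at least $i/2$ nodes with
$L_{kk}\ge D_i$. The maximum of $n$ independent squared standard Gaussians
has mean at least $c\log(n+1)$. By \eqref{eq:diag} and (F2),
\[
\E\|\bs Z_\star\|^2\ge\E\max_k(\bs Z_\star)_{kk}^2
\ge cD_i^2\log(i+1)/\Delta .
\]
Maximizing over $i$ completes the proof of \eqref{eq:sandwich}.

\paragraph{Frobenius norm}
By \eqref{eq:dom},
$\E\|\bs Z\|_F^2\le8\sum_k\sum_{\ell\in\mc N_k}L_{kk}L_{\ell\ell}
\le8(\Delta+1)\sum_kL_{kk}^2$. By \eqref{eq:diag},
$\E\|\bs Z_\star\|_F^2\ge\sum_kL_{kk}^2/(2(\Delta+1))$. \qed

\section*{Proof of Lemma~\ref{lem:bundle}}
\noindent Fix $T\in\mc S$ and write $\tau_e=b_e^\top Tb_e$. We construct a
matrix $Q=Q_1+Q_2$ for use in \eqref{eq:dual}.

\paragraph{Bundle edges}
On a bundle path $u,p,q,u'$ with consecutive edges $e_1,e_2,e_3$, set
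\[
(Q_1)_{pp}=\tau_{e_1},\qquad(Q_1)_{qq}=\tau_{e_3},\qquad
(Q_1)_{pq}=(Q_1)_{qp}=\tfrac12(\tau_{e_1}+\tau_{e_3}-\tau_{e_2}).
\]
All other entries of $Q_1$ are zero. Then $b_e^\top Q_1b_e=\tau_e$ on every
bundle edge. On a path of weight $w$ we have $L^0_{pp}=L^0_{qq}=2w$. Using
$L^0\preceq2\diag(L^0)$ and (F4),
\begin{equation}
\Tr(L^0Q_1L^0Q_1)\le16\sum_{\text{paths}}w^2
\Bigl(\tau_{e_1}^2+\tau_{e_3}^2
+\tfrac12(\tau_{e_1}+\tau_{e_3}-\tau_{e_2})^2\Bigr)
\le40\sum_ew_e^2\tau_e^2 .
\label{eq:Q1}
\end{equation}

\paragraph{Remaining entries}
We choose a symmetric $Q_2$ that agrees with $T'=T-Q_1$ on $\mc G$.
\begin{itemize}
\item On a bundle edge $\{u,u'\}$ we have
$T'_{uu'}=(T'_{uu}+T'_{u'u'})/2$. On the diagonal block of a cluster, take
$f\one^\top+\one f^\top$ with $f_u=T'_{uu}/2$.
\item For each pair of clusters, solve $f_u+g_{u'}=T'_{uu'}$ on their cross
edges, with new vectors $f,g$. These edges form a forest, so we may set one
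unknown in each component to zero and propagate. Take $f\one^\top+\one g^\top$
on this block and its transpose on the opposite block.
\item In the rows and columns of $\mc H$, copy $T'$.
\end{itemize}
The matrix $L^0$ is block diagonal, annihilates constants on each cluster,
and vanishes on $\mc H$. Hence $L^0Q_2L^0=0$, and
$\Tr(L^0QL^0Q)=\Tr(L^0Q_1L^0Q_1)$.

\paragraph{Passing from $L^0$ to $L$}
Every entry of $Q$ has magnitude at most $CK\|T\|_F$, so
$\|Q\|_F^2\le CK^4\|T\|_F^2$. Both $L^0$ and $I+L_{\mc G}$ have norm at most
$2K$. From \eqref{eq:hard},
\begin{equation}
\Tr(LQLQ)\le\Tr(L^0QL^0Q)+CK^{-2}\|T\|_F^2 .
\label{eq:pert}
\end{equation}
Combining \eqref{eq:dual}, \eqref{eq:Q1} and \eqref{eq:pert},
\[
\Var\langle T,\bs Z_\star\rangle
\le80\Var\langle T,\bs Y\rangle+CK^{-2}\|T\|_F^2 .
\]
The last term is the covariance of an isotropic Gaussian element of $\mc S$.
Its expected squared Frobenius norm is at most $C$, since $\dim\mc S\le K^2$.
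Apply (F2) and note that $\E\|\bs Y\|_F^2=4\sum_ew_e^2$. \qed

\section*{Proof of Lemma~\ref{lem:local}}
\noindent The entries of an $r$-hop estimator on $\mc U$ are randomized
functions of $M$ independent samples from $\mc N(0,\Gamma^{-1})$. Since
$r\ge1$, no endpoint of an edge $e\in\mc U$ has a remote neighbor. Thus
$\Gamma(L')_e=L'_e$ for all $L'\in\mc S$ near $L$.

Let $A:\mc T\to\mc S$ be a linear right inverse of the derivative of
$\Gamma$. The submodel
$\Theta\mapsto\mc N(0,\Gamma(L+A\Theta)^{-1})$ is smooth. At $\Theta=0$ it has
the nonsingular information $\mc I_\Gamma$, and the target entry $e$ has
derivative $\Theta\mapsto\Theta_e$. By (F1), the risk for the loss
$\sum_{e\in\mc U}(\widehat{\bs L}_e-L_e)^2$ is at least
\[
\sum_{e\in\mc U}\ \max_{0\ne\Theta\in\mc T}
\frac{\Theta_e^2}{\mc I_\Gamma(\Theta)} .
\]
This loss is at most the squared Frobenius error. If the edges share a node,
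it is also at most the squared spectral error.

It remains to check that $\mc I_\Gamma(\Theta)\le\mc I_0(\Theta)$ for the
given directions. Identify $L^0$ with its block on $\mc V_0$. Minimizing the
quadratic form of $L$ over the remote coordinates gives
$\Gamma\succeq L^0$. For $z$ in the range of $L^0$,
\[
z^\top\Gamma^{-1}z=\sup_y(2z^\top y-y^\top\Gamma y)
\le z^\top(L^0)^\dagger z .
\]
Apply (F4) to the compressions of $\Gamma^{-1}$ and $(L^0)^\dagger$ to this
range. \qed

\section*{Proof of Theorem~\ref{thm:lower}}
\paragraph{The network}
Let $n_0=1$ and $n_j=4^{\lfloor\log_2j\rfloor}$ for $j\ge1$, so that
$j^2/4\le n_j\le j^2$ for $j\ge1$. Take the rooted tree of depth $r$ in which
every node at depth $j<r$ has $n_{j+1}/n_j\in\{1,4\}$ children. Put
\[
\sigma=(1+\log m)^{-1/2}.
\]
Build $m+1$ clusters on this tree. In the \emph{central} cluster, the bundles
between depths $j-1$ and $j$ have weight $j^{-1/4}$. In each of the $m$
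\emph{satellites}, they have weight $\sigma j^{-1/4}$.

Cross each satellite with the central cluster, join their roots by an edge,
and place a relay between each pair of corresponding leaves. The root edge
joins the two trees of cross edges into one tree, so this is a bundle network.
The underlying tree has degrees at most $5$. The network therefore has degrees
at most $10m\le\Delta$, and $K\le Cm^2r^3$.

\paragraph{Local risk}
Let $\mc U$ be the $m$ root edges, which share the central root. Give each
interior node of a bundle the depth of its adjacent hub. Depth changes by at
most one along an edge in $\mc V_0$, and relays are attached only at depth
$r$. So $\mc U$ is at distance greater than $r$ from $\mc H$.

For a given satellite, use \eqref{eq:theta} with $t_s=(-1)^{j+1}/n_j$ at depth
$j\ge1$. By \eqref{eq:flow}, $\Theta_{x_sy_s}$ is $1$ at the root and $0$ at
depths $1,\ldots,r-1$. The pairs at depth $r$ have relays, so
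$\Theta\in\mc T$. Moreover,
\[
\mc I_0(\Theta)=\frac9{m^2\sigma}\sum_{j=1}^r\frac{\sqrt j}{n_j}
\le\frac{36}{m^2\sigma}\sum_{j\ge1}j^{-3/2}\le\frac{108}{m^2\sigma}.
\]
Lemma~\ref{lem:local} gives
\begin{equation}
R_r(L)\ge m^3\sigma/108 .
\label{eq:localrisk}
\end{equation}

\paragraph{Centralized risk}
Put $\bs\xi_e=w_e\bs g_e$ on bundle edges. For a hub $u$, let $\bs\xi^u$
collect these variables over all edges of the bundles at $u$, and define
\[
\bs F_u=\Bigl|\sum_{e\ni u}\bs\xi_e\Bigr|+\|\bs\xi^u\| .
\]
The diagonal part of $\bs Y$ has norm at most $2\max_u\bs F_u$. Its
off-diagonal part is supported on node-disjoint stars centered at the hubs
and on the matching of middle edges. Each of these two pieces has norm at most
$\max_u\bs F_u$. Hence $\|\bs Y\|\le4\max_u\bs F_u$.

Let $u$ have depth $j$. Set $\rho=1$ if $u$ is central and $\rho=\sigma$
otherwise. The bundles at $u$ have weight at most
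$\omega=2\rho(j+1)^{-1/4}$. They contain at most $15m$ edges, of which at most
$5m$ meet $u$. Thus $\E\bs F_u\le7\omega\sqrt m$, and $\bs F_u$ is a
$4\omega\sqrt m$-Lipschitz function of the $\bs g_e$. Gaussian concentration
gives
\[
\mathbb P\bigl(\bs F_u>(14+8z)\sqrt m\bigr)
\le\exp\Bigl(-\frac{z^2\sqrt{j+1}}{2\rho^2}\Bigr).
\]
Let $z\ge2$. Since $\sigma^{-2}=1+\log m$, the bound for a satellite hub is at
most $1/m$ times the bound for a central hub of the same depth. Also
$z^2\sqrt{j+1}/2\ge z^2/4+\sqrt{j+1}$. A union bound yields
\[
\mathbb P\Bigl(\max_u\bs F_u>(14+8z)\sqrt m\Bigr)
\le2e^{-z^2/4}\sum_{j\ge0}(j+1)^2e^{-\sqrt{j+1}}\le Ce^{-z^2/4}.
\]
So $\E\|\bs Y\|^2\le Cm$, uniformly in $r$, and Lemma~\ref{lem:bundle} gives
$R_\star(L)\le Cm$. With \eqref{eq:localrisk},
\[
\frac{R_r(L)}{R_\star(L)}\ge cm^2\sigma
\ge\frac{c\,\Delta^2}{\sqrt{\log\Delta}} .
\]
Theorem~\ref{thm:upper} supplies the upper bound in \eqref{eq:main}. For
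$\Delta<20$, the lower bound follows from $\mathrm P(\Delta,r)\ge1$. \qed

\section*{Proof of Theorem~\ref{thm:frob}}
\noindent The upper bound is part of Theorem~\ref{thm:upper}. For the lower
bound we may assume $\Delta\ge20$ and treat its two terms separately.

\paragraph{The term $\Delta^2/r$}
Take two groups of $m$ clusters, each built on a path of depth $3r$ with
bundles of weight one. Cross every cluster of the first group with every
cluster of the second. For each such pair, place relays between the two hubs
at depth $0$ and between the two at depth $3r$. This is a bundle network with
degrees at most $4m$. It has $18rm^2$ bundle edges, so
$R_\star^F(L)\le Crm^2$ by Lemma~\ref{lem:bundle}.

Let $\mc U$ consist of the $2rm^2$ cross edges between depths $j-1$ and $j$,
for $r<j\le2r$. They are at distance greater than $r$ from the relays. For each
pair of clusters, take $t_s=(-1)^j$ at depth $j\ge1$ in \eqref{eq:theta}. By
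\eqref{eq:flow}, $\Theta\in\mc T$ and $\mc I_0(\Theta)=27r/m^2$.
Lemma~\ref{lem:local} gives $R_r^F(L)\ge2m^4/27$. The ratio is at least
$cm^2/r$.

\paragraph{A network for the term $\Delta$}
Take $m$ clusters on the complete binary tree of depth $r$, with bundle weight
$(2/3)^j$ between depths $j-1$ and $j$. Join their roots pairwise by edges of
weight $1/m$, and include these edges in $L^0$. They form the set $\mc U$.

To each cluster attach a \emph{mirror}: a second complete binary tree with the
same leaves, whose internal nodes are remote. Join the mirror roots pairwise,
and define $L$ by \eqref{eq:hard}. Degrees are at most $3m$, and $\mc U$ is at
distance greater than $r$ from $\mc H$. The bundle weights satisfy
$\sum_ew_e^2\le3m^2\sum_{j\ge1}(8/9)^j=24m^2$.

\paragraph{Its centralized risk}
We modify the proof of Lemma~\ref{lem:bundle}. Let $\pi(u)$ be the root of the
cluster containing $u$, and let $T_{\rm root}$ be the block of $T$ on the
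roots. Define $(Q_3)_{uu'}=T_{\pi(u)\pi(u')}$ on $\mc V_0$, with zeros
elsewhere. The root clique has Laplacian $I-\one\one^\top/m$, so
$\Tr(L^0Q_3L^0Q_3)\le\|T_{\rm root}\|_F^2$.

We have $b_e^\top(T-Q_1-Q_3)b_e=0$ for every edge within $\mc V_0$. Hence
$T-Q_1-Q_3$ agrees on $\mc G$ with a matrix $Q_2$ whose block on $\mc V_0$ is
$f\one^\top+\one f^\top$. Again $L^0Q_2L^0=0$, and \eqref{eq:pert} holds for
$Q=Q_1+Q_2+Q_3$. Therefore
\[
\Var\langle T,\bs Z_\star\rangle\le160\sum_ew_e^2\tau_e^2
+4\|T_{\rm root}\|_F^2+CK^{-2}\|T\|_F^2 .
\]
Summing over an orthonormal basis of $\mc S$ gives $R_\star^F(L)\le Cm^2$.

\paragraph{Its local risk}
Let $\nu_k$ be the uniform probability vector on the leaves of cluster $k$.
Let $e'$ join the mirror roots of clusters $k$ and $\ell$. The derivative of
$\Gamma$ in the direction $b_{e'}b_{e'}^\top$ is $zz^\top$, where
$z=L_{\mc V_0,\mc H}L_{\mc H,\mc H}^{-1}b_{e'}$. We can write
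\[
L_{\mc H,\mc H}=I_m\otimes N
+\varepsilon(mI_m-\one\one^\top)\otimes\chi_o\chi_o^\top,
\]
where $o$ is the root of a mirror and $N$ is an irreducible, strictly
diagonally dominant matrix with nonpositive off-diagonal entries. Thus
\[
L_{\mc H,\mc H}^{-1}b_{e'}
=(\chi_k-\chi_\ell)\otimes(N+\varepsilon m\chi_o\chi_o^\top)^{-1}\chi_o .
\]
The second factor is positive and, by symmetry, constant on each level. So $z$
is a nonzero multiple of $\nu_k-\nu_\ell$. For the corresponding root edge
$e\in\mc U$, it follows that
\[
\Theta=b_eb_e^\top-(\nu_k-\nu_\ell)(\nu_k-\nu_\ell)^\top\in\mc T,
\qquad|\Theta_e|=1 .
\]

Write $\nu_k-\nu_\ell=b_e+h$, where
$h=\sum_s2^{-\operatorname{depth}(s)}(\partial_s^k-\partial_s^\ell)$. Both
$b_e$ and $h$ lie in the range of $L^0$. The argument for \eqref{eq:orth}
still applies, and gives
\[
b_e^\top(L^0)^\dagger b_e=2,\qquad b_e^\top(L^0)^\dagger h=0,\qquad
\eta\triangleq h^\top(L^0)^\dagger h
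=\frac6m\sum_{j=1}^r\Bigl(\frac34\Bigr)^j\le\frac{18}m .
\]
Since $\Theta=-(b_eh^\top+hb_e^\top+hh^\top)$, we obtain
$\mc I_0(\Theta)=2\eta+\eta^2/2\le C/m$. Lemma~\ref{lem:local} gives
$R_r^F(L)\ge cm\binom m2$. The ratio is at least $cm$. \qed

\section*{Proof of Proposition~\ref{prop:cycle}}
\noindent Let $L^0$ have diagonal entries $2\cos(\pi/K)$, entries $-1$ on the
edges $\{j,j+1\}$ for $j<K$, and entry $+1$ on $\{K,1\}$. Its eigenvalues are
$2\cos(\pi/K)-2\cos((2i+1)\pi/K)$ for $0\le i<K$. It is therefore positive
semidefinite, with rank $K-2$ and norm at most $4$. Its kernel is spanned by
the columns of the matrix $P$ with rows $(\cos(\pi j/K),\sin(\pi j/K))$. Put
$L=L^0+\varepsilon I$ with $\varepsilon>0$.

Suppose $\Theta\in\mc S$ and $\Theta P=0$. Three cyclically consecutive rows of
$P$ satisfy exactly one linear relation up to scale. So each row of $\Theta$
is a multiple of the same row of $L^0$, and symmetry forces the multiples to
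be equal. Taking orthogonal complements in $\mc S$, every element of $\mc S$
orthogonal to $L^0$ agrees on $\mc G$ with a matrix $PW^\top+WP^\top$.

Hence every $T\in\mc S$ agrees on $\mc G$ with
\[
Q=\frac{\langle T,L^0\rangle}{K-2}(L^0)^\dagger+PW^\top+WP^\top,
\]
where $W$ can be chosen linear in $T$. By \eqref{eq:dual}, as
$\varepsilon\to0$,
\[
\Var\langle T,\bs Z_\star\rangle
\le\frac{2\langle T,L^0\rangle^2}{K-2}+o(1)\|T\|_F^2 .
\]
By (F2), $R_\star(L)\le33/(K-2)$ for small $\varepsilon$.

An $r$-hop estimate of $L_{11}$ sees at most $2r+1$ nodes. On these nodes, the
submodel $t\mapsto(1+t)L$ has information at most $(2r+1)/2$ at $t=0$. By
(F1), $R_r(L)\ge2L_{11}^2/(2r+1)\ge2/(2r+1)$. \qed

\end{document}
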